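# ON THE WORST-CASE AMBIGUITY OF SPECTRUM-BLIND BUNCHED SAMPLING ABOVE THE LANDAU DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generic length-$N$ sequence with $q$ nonzero Fourier coefficients is determined by $q+1$ consecutive samples, but for $q\le N/2$ it takes $2q$ samples to determine every such sequence. We ask how many sequences can share the same samples between these two densities. For each fixed $\varepsilon>0$, we show that $q+\varepsilon N$ consecutive samples are consistent with at most $(\log N)^{C}$ of them, where $C$ depends only on $\varepsilon$. Thus $O(\log\log N)$ bits of side information make the reconstruction exact for every signal. A covering version holds under exponentially fine quantization. In coding terms, complex Reed–Solomon codes on the $N$-th roots of unity are list decodable up to capacity with polylogarithmic lists. The best earlier bound we know of that holds for all $N$ is polynomial. The exponent $C$ is not effective.

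## 1. INTRODUCTION

A multiband sequence of length $N$ has at most $q$ nonzero coefficients in its discrete Fourier transform (DFT). Its occupancy $\Omega=q/N$ is the Landau density, below which even a known support does not permit reconstruction. If the support is unknown, $2q$ samples on a universal pattern determine the sequence. If the nonzero coefficients have a joint density, $q+1$ samples do so with probability one; see [1, 2]. Gastpar and Bresler [1] start from the latter fact. They view sampling as a compression scheme that encodes locations and values together, and they bound the density needed for a random signal with quantized samples.

A compression scheme also receives inputs that are not generic. In this paper, we ask how badly the probability-one statement can fail: *how many sparse spectra can have the same $p$ samples?* The logarithm of this number is the side information that makes the scheme lossless for all inputs. We consider the bunched pattern $\{0,\dots,p-1\}$, the explicit universal pattern given in [1]. At $p=q+1$, nearly the whole description of the support may be needed. We prove that at any density $\rho=p/N\ge\Omega+\varepsilon$, it suffices to add $O_\varepsilon(\log\log N)$ bits.

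Consecutive samples are the syndrome of a Reed–Solomon code [3], so the question concerns list sizes. The Johnson bound gives bounded lists when $\rho$ exceeds $2\Omega-\Omega^2$ by a fixed margin [4]. Brakensiek, Chen, Putterman, Zhang and Zheng [5] and Jeronimo [6] recently reached capacity over prime fields, for arbitrary evaluation points, with lists of size $N^{O_\varepsilon(1)}$. That bound transfers to $\mathbb C$ by reduction modulo a prime, and it is the one we improve. Lists of size $O(1/\varepsilon)$ are known for generic points [7] and for explicit sets satisfying an additive or multiplicative shift condition [8]. No bound of that size holds for the DFT at all lengths, as Section 6 recalls.

Our argument is analytic. We replace differences of codewords by subharmonic limits, in the manner of Eremenko and Sodin's treatment of value distribution [9]. A very long list would produce a locally homogeneous list, and we select an extremal one. Extremality forces homogeneity on every smaller scale. On a small scale two members must be nearly equal, and this closeness then spreads back to the largest scale, which is a contradiction. The selection of a base point adapts the contact-set idea of Alexandrov, Bakelman and Pucci [10].

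## 2. BUNCHED SAMPLING

Let $A$ be the $p\times N$ matrix with entries $N^{-1/2}e^{2\pi i k\tau/N}$, where $0\le\tau<p$ and $0\le k<N$. Its rows are orthonormal. A spectrum $X\in\mathbb C^N$ has samples $AX$, and it is $q$-sparse if it has at most $q$ nonzero entries. Norms are Euclidean and logarithms are natural.

**Theorem 1 (Worst-Case Ambiguity).** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $N\ge3$, $q+\varepsilon N\le p\le N$, $y\in\mathbb C^p$ and $\sigma\ge0$. Then the $q$-sparse vectors $X$ with $\|AX-y\|\le\sigma$ can be covered by at most $(\log N)^C$ closed balls of radius $e^{CN}\sigma$. In particular, at most $(\log N)^C$ of them satisfy $AX=y$.*

If $y$ consists of quantized samples with error at most $\sigma$, the encoder can append the index of a ball containing $X$. This costs $O(\log\log N)$ bits and guarantees error at most $e^{CN}\sigma$. Nothing is assumed about the support or the amplitudes.

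The kernel of $A$ consists of the vectors $(f(k))_{0\le k<N}$ with

$$f(z)=\sum_{j=1}^{N-p}c_je^{2\pi ijz/N}.\tag{1}$$

Taking $p=N-\kappa$ therefore gives the first part of the following statement.

**Corollary 2 (List Size).** *At most $(\log N)^C$ complex polynomials of degree less than $\kappa$ agree with a given function on the $N$-th roots of unity at $\kappa+\varepsilon N$ or more points. The same holds over any field with $N$ distinct $N$-th roots of unity whose characteristic is zero, or is sufficiently large in terms of $N$ and $\varepsilon$.*

For fixed $N$ and $\varepsilon$ the assertion is a first-order sentence, so the second part follows from the Lefschetz principle.

## 3. LOCAL DESCRIPTION OF A LIST

We write $D(x,t)$ for an open disc, and $dt$ for Lebesgue measure on the real axis, regarded as a measure on $\mathbb C$. Measures converge vaguely. Subharmonic functions converge in $L^1_{\rm loc}(\mathbb C)$.

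We use the following standard facts [11, Thm. 4.1.9]. A sequence of subharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly or has a convergent subsequence. If $v_n\to v$, the Riesz measures converge, and $\limsup\max_Kv_n\le\max_Kv$ for compact $K$ (Hartogs' lemma).

Let $\mu_v=\Delta v/2\pi$, and let $\zeta_v$ be the density of its absolutely continuous part with respect to $dt$. For almost every real $t$, the value $v(t)$ is finite, and differentiation of measures gives

$$\tau^{-1}\mu_v(t+\tau\,\cdot)\to\zeta_v(t)\,dt\qquad(\tau\to0).\tag{2}$$

For an entire function $F\not\equiv0$ and an integer $k$, let $m_F(k)$ be the geometric mean of $|F|$ on the circle $|z-k|=1/2$. By Jensen's formula, $m_F(k)=|F(k)|$ unless $F$ has a zero in $D(k,1/2)$. These discs are disjoint.

Fix a *word* $Y:\mathbb Z\to\mathbb C$. For distinct entire functions $f,h$, define the *depth*

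$$d_{fh}(k)=\log\frac{m_{f-h}(k)}{|Y(k)-f(k)|}\in(-\infty,\infty].$$

Large depth means that $f$ agrees with $Y$ much better than it agrees with $h$.

A *window* is a pair $(x,s)$ with $x\in\mathbb Z$ and $s>0$. In this window, put

$$v_{fh}(z)=\frac1s\log|(f-h)(x+sz)|,\qquad \nu_{fh}=\frac1s\sum_k\delta_{((k-x)/s,\;d_{fh}(k)/s)}.$$

Here $\nu_{fh}$ is a measure on $\mathbb R\times[-\infty,\infty]$. As $s\to\infty$, its limits have the form $dt\otimes\nu_t$ with probability measures $\nu_t$. Let $\mu_{fh}$ be the Riesz measure of $v_{fh}$. The *view* of $(f,h)$ is the triple $(\mu_{fh},\nu_{fh},\nu_{hf})$.

Multiplying $Y$ and all the functions by one factor $e^H$, with $H$ entire, will be called *renormalizing*. It preserves views, and it adds any desired harmonic function to all the $v_{fh}$.

A sequence of finite sets $\mathcal F_n$ is *large* for $\ell_n\to\infty$ if $\log|\mathcal F_n|/\log\log\ell_n\to\infty$. To *thin* is to pass to a subsequence and to large subsets. Largeness survives division by a power of $\log\ell_n$ and raising to a fixed positive power. Countably many such operations can be combined by introducing them slowly as $n$ grows. In particular, if each member carries a datum from a precompact subset of a metric space, we can thin so that all the data tend to one limit. We usually omit $n$. Limits involving members of $\mathcal F$ are uniform over all choices of distinct members.

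For $0\le\alpha\le u\le1$ and $\zeta\ge0$, the *flat view* of type $(\alpha,u,\zeta)$ is

$$(\zeta\,dt,\ dt\otimes P,\ dt\otimes P),\qquad P=\alpha\delta_\infty+(u-\alpha)\delta_0+(1-u)\delta_{-\infty}.$$

A *crowd* of this type is a sequence of words $Y_n$, lengths $\ell_n\to\infty$ and large sets $\mathcal F_n$ of entire functions such that, in the window $(0,\ell_n)$, the views tend to the flat view and

$$v_{fh}\to\pi\zeta|\operatorname{Im}z|.$$

Thus $\alpha$ is a density of agreements, and $\zeta$ is the density of zeros of a difference. Let $\mathcal B$ be the set of types of crowds. It is closed, by a diagonal argument. Our goal is to show that $\alpha\le\zeta$ on $\mathcal B$.

**Lemma 3 (Values at the Integers).** *Let $s\ge1$, $v_n(z)=s^{-1}\log|F_n(x+sz)|$ and $w_n(t)=s^{-1}\log m_{F_n}(x+\lfloor st\rfloor)$. If the $v_n$ are precompact, the $w_n$ are bounded in $L^1_{\rm loc}(\mathbb R)$. If $s\to\infty$ and $v_n\to v$, then $w_n\to v|_{\mathbb R}$ in $L^1_{\rm loc}(\mathbb R)$.*

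*Proof.* Let $v_n^\tau$ be the average of $v_n$ over discs of radius $\tau$, where $1/s\le\tau\le1$. The Riesz representation gives

$$\Big|v_n^\tau\Big(\frac{k-x}s\Big)-\frac1s\log m_{F_n}(k)\Big|\le\frac1s\sum_{|w-k|<\tau s}\Big(1+\log\frac{\tau s}{\max(|w-k|,1/2)}\Big),$$

where $w$ runs over the zeros of $F_n$. Each zero contributes $O(\tau s)$ to the inner sums as $k$ varies, and $O(s)$ zeros are relevant to a bounded $t$-interval. The $L^1$ error on that interval is therefore $O(\tau)$. Taking $\tau=1$ proves the first assertion. Likewise $v^\tau-v$ has local $L^1(\mathbb R)$ norm $O(\tau)$. Since $v_n^\tau\to v^\tau$ locally uniformly, the second assertion follows. ∎

**Lemma 4 (Normalization).** *Let $v_n$ be subharmonic and $R_n\to\infty$. Suppose that $\mu_{v_n}(D(0,t))=O(t)$ for $1\le t\le R_n$, and that the mean of $|v_n|$ on $D(0,R_n)$ is $O(R_n)$. Then there are real affine functions $L_n$, with gradients $O(\log R_n)$, such that the $v_n-L_n$ are precompact.*

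*Proof.* On $D(0,R)$ write

$$v(z)=\int_{|w|<R}\log\frac{|z-w|}R\,d\mu_v(w)+H(z).$$

The harmonic function $H$ has mean modulus $O(R)$, so its gradient is $O(1)$ on $D(0,R/2)$. For $|w|\ge1$, the function $\log|z-w|-\log|w|+\operatorname{Re}(z/w)$ has $L^1$ norm $O(|w|^{-2})$ on each fixed disc. On $1\le|w|<R$ we have $\int|w|^{-2}d\mu_v=O(1)$ and $\int|w|^{-1}d\mu_v=O(\log R)$. Subtracting the constant and linear terms therefore leaves a sequence bounded in $L^1_{\rm loc}$. Such a subharmonic sequence is precompact. ∎

We will repeatedly use an elementary dichotomy, obtained from a maximal separated subset.

> (D) Given $\delta>0$, a metric space with $L$ points contains at least $\sqrt L$ points that either are $\delta$-separated or have diameter at most $2\delta$.

**Lemma 5 (Extraction).** *Let $\mathcal F_n$ be large for $s_n\to\infty$, and suppose that the $v_{fg}$ are precompact in the windows $(x_n,s_n)$. After thinning, $v_{fg}\to r$ and $\nu_{fg}\to dt\otimes\nu_t$, where*

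$$\big(\nu_t(0,\infty],\ \nu_t[0,\infty],\ \zeta_r(t)\big)\in\mathcal B\quad\text{for almost every }t.$$

*Proof.* For a closed disc $K$, the functional $S_K(v)=\max_Kv$ is continuous on subharmonic functions. Upper semicontinuity is Hartogs' lemma. Lower semicontinuity follows from the submean inequality and the continuity of the maximum as a function of the radius. The functionals of rational discs determine $v$.

Each $\exp(sS_K(v_{fg}))$ is a metric on $\mathcal F$. Take finitely many discs, and thresholds spaced $\delta$ apart across the bounded range of each $S_K$. Apply (D) once for each disc and threshold. A fixed positive power of $|\mathcal F|$ members remain, and on them each $S_K(v_{fg})$ varies by at most $\delta+s^{-1}\log2$. Thinning and precompactness now give one limit $r$.

Next, $d_{fg}=\log m_{f-g}-\log|Y-f|$. After rescaling, the first term converges in measure to $r$, by Lemma 3. The second depends only on $f$, so we can thin until its empirical measures converge. Hence the $\nu_{fg}$ converge.

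Let $t$ satisfy (2) for $r$, and let it be a Lebesgue point of $t'\mapsto\nu_{t'}(J)$ for each of the intervals $J=(0,\infty]$, $[0,\infty]$, $(1/j,\infty]$ and $[-1/j,\infty]$, $j\ge1$. Magnify position and depth by $1/\tau$ about $(t,0)$. As $\tau\to0$, positive depths move to $\infty$ and negative depths move to $-\infty$. The magnified views tend to the flat view of the stated type.

By Lemma 4, a subsequence of $r(t+\tau z)/\tau$ converges after affine functions are subtracted. The limit is $\pi\zeta_r(t)|\operatorname{Im}z|$ plus a harmonic function. Use the windows $(x_n+\lfloor ts_n\rfloor,\tau_ns_n)$, with $\tau_n\to0$ sufficiently slowly. Translating and renormalizing gives a crowd. ∎

## 4. PROPAGATION OF CLOSENESS

Fix a crowd of type $(\alpha,u,\zeta)$ with $\alpha>\zeta$, and a metric for the convergence of views. A pair is *$\eta$-flat* in a window if its view is within $\eta$ of the flat view of this type. From now on, windows $(x,s)$ have $|x|\le2\ell$, and $s$ is one of the *scales* $2^{-j}\ell$, $j\ge0$.

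Flatness forces $s\to\infty$ as $\eta\to0$. For small $\eta$, flatness of $(f,h)$ in $(x,s)$ implies the following.

- **(F1)** $s\ge100$.
- **(F2)** $f-h$ has at most $3s$ zeros in $D(x,s)$.
- **(F3)** At least $(\alpha-\zeta)s/2$ integers $k$ with $|k-x|\le s/2$ satisfy $d_{fh}(k)\ge1$ and $m_{f-h}(k)=|f(k)-h(k)|$.

If $s/\ell\to0$ and the pair is flat at all scales above $s$, then Lemma 4 applies to $v_{fh}$ in $(x,s)$ with $R=\ell/s$. The mass bound comes from (F2), and the mean bound comes from the definition of a crowd.

Call $f$ and $g$ *close relative to $h$* in a window if $v_{fg}\le v_{fh}-3$ on at least half the area of the unit disc.

**Lemma 6 (Propagation).** *For all sufficiently small $\eta$ and all sufficiently large $n$, the following holds. If $f,g,h$ are distinct members, and $(f,h)$ and $(g,h)$ are $\eta$-flat at $x$ at every scale at least $s$, then $f$ and $g$ are not close relative to $h$ in $(x,s)$.*

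*Proof.* Otherwise take counterexamples with $\eta\to0$ and $n\to\infty$. In each, let $s$ be the largest scale at which $f$ and $g$ are close. Then $s\to\infty$. Also $s/\ell\to0$, because $v_{fg}-v_{fh}\to0$ in the window $(0,\ell)$. We work in $(x,s)$ and pass freely to subsequences.

By Lemma 4 and flatness, we can renormalize so that $v_{fh}\to v=\pi\zeta|\operatorname{Im}z|$. The functions $v_{gh}$ are precompact after affine functions are subtracted. Closeness gives $v_{gh}-v_{fh}=o(1)$ on half the unit disc, so these affine functions are bounded. The limit of $v_{gh}$ differs from $v$ by a harmonic function that vanishes on a set of positive area. Hence $v_{gh}\to v$.

We have $v_{fg}\le\max(v_{fh},v_{gh})+s^{-1}\log2$. If $v_{fg}\to-\infty$, the functions would be close in $(x,2s)$. Therefore $v_{fg}\to r\le v$. The function $\phi=v-r\ge0$ is lower semicontinuous, and it is at least $3$ on half the unit disc. The submean inequality for $r$ gives, for real $t$,

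$$\operatorname*{mean}_{|z-t|=\tau}\phi\le\phi(t)+2\zeta\tau.\tag{3}$$

If $\phi(0)=0$, its mean on the unit disc would be at most $4\zeta/3<3/2$. Thus the open set $G=\{t\in\mathbb R:\phi(t)>0\}$ contains $0$.

We claim that

$$\mu_r\ge\alpha\,dt\quad\text{on }G.\tag{4}$$

Let $I\subset G$ be a compact interval. Hartogs' lemma gives $v_{fg}\le-c<0$ on $I$ for large $n$. Fix $M>c$. By Lemma 3, the rescaled logarithms of $m_{f-h}$ and $m_{g-h}$ tend to zero in measure. Flatness therefore gives $(\alpha|I|-o(1))s$ integers in $x+sI$ with $|Y-f|\le e^{-Ms}$.

At these integers $|Y-g|\le2e^{-cs}$. The flat view has no mass at finite positive depth, so all but $o(s)$ of them also satisfy $|Y-g|\le e^{-Ms}$. Hence $|f-g|\le2e^{-Ms}$ there. By Lemma 3, we have $m_{f-g}>2e^{-Ms}$ except at

$$\big(|\{t\in I:r(t)\le1-M\}|+o(1)\big)s$$

integers. Each remaining integer has a zero of $f-g$ within distance $1/2$. Letting $n\to\infty$ and then $M\to\infty$ gives $\mu_r(I)\ge\alpha|I|$, which proves (4).

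Since $\Delta\phi/2\pi=\zeta\,dt-\mu_r$, the function $\phi$ is superharmonic on the connected open set $(\mathbb C\setminus\mathbb R)\cup G$. It is positive there, by the minimum principle.

Suppose that the component of $G$ containing $0$ has a finite right endpoint $t$. Then $\phi(t)=0$. The map $w=\sqrt{t-z}$ takes a small disc about $t$, slit to the right, onto a half-disc. Hopf's boundary lemma gives $\phi(z)\ge c'\operatorname{Re}\sqrt{t-z}$ near $t$, with $c'>0$. The left side of (3) is then at least a multiple of $\sqrt\tau$, which is impossible for small $\tau$. A finite left endpoint is excluded in the same way.

Thus $G=\mathbb R$, and $\phi$ is a nonnegative superharmonic function on $\mathbb C$. It is constant, so $\mu_r=\zeta\,dt$. This contradicts (4). ∎

## 5. A NECESSARY CONDITION FOR CROWDS

We first find points about which a small signed measure has almost nonnegative logarithmic averages at all small radii.

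**Lemma 7 (Base Points).** *For each $\gamma\in(0,1)$ there is $\delta>0$ with the following property. Suppose that $\psi_n=c_n(t)\,dt-\xi_n\to0$, where $0\le c_n\le2$ and $\xi_n\ge0$. For large $n$, the set of $t\in(-1,1)$ satisfying*

$$\int\log^+\frac T{|z-t|}\;d(\psi_n+\gamma\,dt)(z)\ge0\qquad(0<T\le\delta)\tag{5}$$

*has measure at least $\delta$.*

*Proof.* Otherwise enclose this set in an open set $O\subset\mathbb R$ of measure less than $\delta$. Put $\psi'=\mathbf 1_{\mathbb R\setminus O}(c_n+\gamma)\,dt-\xi_n$. Let $\mathsf g\ge0$ be the Green function of the unit disc, and let

$$U(z)=-\int_{|w|<1}\mathsf g(z,w)\,d\psi'(w).$$

This function is lower semicontinuous. Its area mean is

$$-\tfrac12\int(1-|w|^2)_+\,d\psi'\le-\tfrac23\gamma+\tfrac32\delta+o(1),$$

which is less than $-\gamma/2$ for small $\delta$ and large $n$.

On the other hand, $U(z)\ge-3\int_{-1}^1\mathsf g(z,t)\,dt$, and this lower bound tends to zero uniformly as $|z|\to1$. If $\delta$ is small enough in terms of $\gamma$, then $U$ attains its minimum at a point $t$ with $|t|<1-\delta$.

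The function $U$ is superharmonic off $\mathbb R\setminus O$, and every component of that region reaches the unit circle. The minimum principle therefore puts $t$ in $\mathbb R\setminus O$. Circle means about $t$ are at least $U(t)$, so Jensen's formula gives $\int\log^+(T/|z-t|)\,d\psi'\ge0$ for $T\le\delta$. Since $\psi'\le\psi_n+\gamma\,dt$, the point $t$ satisfies (5). This contradicts $t\notin O$. ∎

**Proposition 8 (Necessary Condition).** *Every $(\alpha,u,\zeta)\in\mathcal B$ satisfies $\alpha\le\zeta$.*

*Proof.* Suppose that some type has $\alpha>\zeta$.

*Step 1: an extremal crowd.* For real $a,b$, let $\Lambda^*$ be the maximum over $\mathcal B$ of

$$\Lambda(\alpha,u,\zeta)=a\alpha-bu-\zeta.$$

It is attained, and it is a convex function of $(a,b)$. Choose a point of differentiability in $(0,1)^2$ so near $(1,0)$ that $\Lambda^*>0$. Each maximizer supplies the subgradient $(\alpha,-u)$, so the maximizer is unique. Denote it by $(\alpha,u,\zeta)$. It has $\alpha>\zeta$. Take a crowd of this type, and fix $\eta$ as in Section 4.

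For a pair $(f,h)$ and a center $x$, let $\lambda$ be the largest scale at which the pair is not $\eta$-flat. By the definition of a crowd, $\lambda/\ell\to0$ uniformly. By (F1), $\lambda\ge50$, so it takes at most $\log_2\ell$ values.

In the window $(0,\ell)$, put

$$\psi_{fh}=w_{fh}(\lfloor\ell t\rfloor)\,dt-\mu_{fh},\qquad w_{fh}=a\mathbf 1_{\{d_{fh}\ge\ell\}}-b\mathbf 1_{\{d_{fh}\ge-\ell\}}-\Lambda^*.$$

Then $\psi_{fh}\to0$. Apply Lemma 7 to $\psi_{fh}+\psi_{hf}$. Let $\gamma=\gamma_n\to0$ so slowly that its conclusion holds for all pairs, with $\delta_n\ge1/\log\ell$ and $\lambda/(\delta_n\ell)\to0$.

Some point $t_n$ satisfies (5) for a fraction at least $\delta_n/2$ of the ordered pairs. Put $x=\lfloor\ell t_n\rfloor$. By pigeonholing, and passing to a subsequence, we obtain a set $E$ of such pairs with three properties:

- It contains a fraction at least $(\log\ell)^{-3}$ of all ordered pairs.
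- All its pairs have the same $\lambda$.
- Their views in $(x,\lambda)$ tend to one limit $(\mu,\nu,\nu')$.

Here (F2) supplies precompactness of the views. **The limit is not the flat view.** We will contradict this. The window is now $(x,\lambda)$.

*Step 2: a common normalization.* There is a member $h$ for which $\mathcal G=\{f:(f,h)\in E\}$ is large. By Lemma 4, the $v_{fh}-L_f$ are precompact, for affine $L_f$ with gradients $O(\log\ell)$. Thin so that these gradients agree within $O(1)$.

Apply (F3) at scale $2\lambda$. At each integer it supplies, $|Y-f|\le e^{-1}|f-h|$, so

$$\big|\log|Y(k)-h(k)|-\log m_{f-h}(k)\big|\le1.$$

By the first part of Lemma 3, at least half of these integers also satisfy $\lambda^{-1}\log m_{f-h}(k)=L_f((k-x)/\lambda)+O(1)$. One integer $k$ therefore serves a fixed positive fraction of $\mathcal G$. For those members,

$$L_f((k-x)/\lambda)=\lambda^{-1}\log|Y(k)-h(k)|+O(1).$$

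The main term does not depend on $f$. Hence the $L_f$ agree up to affine functions with bounded coefficients. Renormalize and thin so that $v_{fh}\to v$, where $\mu_v=\mu$.

The functions $v_{fg}$, for $f,g\in\mathcal G$, are locally bounded above. No subsequence tends to $-\infty$, since that would make $f$ and $g$ close in $(x,2\lambda)$, contrary to Lemma 6. Thus they are precompact.

Moreover $\lambda\to\infty$. Otherwise, along a subsequence, the entire functions $(f-h)(x+\cdot)$ would be locally uniformly bounded. Their number tends to infinity, so Montel's theorem would give pairs with $v_{fg}\to-\infty$. We may therefore write $\nu=dt\otimes\nu_t$ and $\nu'=dt\otimes\nu'_t$.

*Step 3: comparison with the extremal type.* Apply Lemma 5 to $\mathcal G$. We get $v_{fg}\to r\le v$; put $\phi=v-r\ge0$. By Lemma 3, replacing $h$ by $g$ lowers the rescaled depth by $\phi(t)$. Hence, for almost every $t$,

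$$B_t=\big(\nu_t(\phi(t),\infty],\ \nu_t[\phi(t),\infty],\ \zeta_r(t)\big)\in\mathcal B.$$

Define

$$\bar\psi=\big(a\,\nu_t\{\infty\}-b\,\nu_t(-\infty,\infty]-\Lambda^*\big)\,dt-\mu.$$

Since $\Delta\phi/2\pi=\mu-\mu_r$, direct substitution gives

$$\bar\psi=-\theta-\Delta\phi/2\pi,\tag{6}$$

where

$$\theta=\big[a\,\nu_t(\phi(t),\infty)+b\,\nu_t(-\infty,\phi(t))+\Lambda^*-\Lambda(B_t)\big]\,dt+(\mu_r-\zeta_r\,dt).$$

The three quantities $a\nu_t(\phi(t),\infty)$, $b\nu_t(-\infty,\phi(t))$ and $\Lambda^*-\Lambda(B_t)$ are nonnegative, and so is the measure $\mu_r-\zeta_r\,dt$.

There is also a member $f$ for which $\{h:(f,h)\in E\}$ is large. Repeat Steps 2 and 3 with the pairs reversed. This gives $\phi',\theta',\bar\psi'$ satisfying (6), with $\nu'$ in place of $\nu$.

*Step 4: the inequalities are equalities.* In the present window, $\psi_{fh}$ becomes $w_{fh}(x+\lfloor\lambda t\rfloor)\,dt-\mu_{fh}$. Because $\ell/\lambda\to\infty$, every limit of this measure is at most $\bar\psi$. The same holds for $\psi_{hf}$ and $\bar\psi'$.

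For fixed $R\ge1$, use (5) with $T=R\lambda/\ell$. Its center tends to $0$ in the present coordinates. Write

$$\log^+\frac R{|z|}=K_R(z)+\log^+\frac1{|z|},\qquad K_R(z)=\log^+\frac R{\max(|z|,1)}.$$

The positive part of the measure in (5) has bounded density on the real axis, so the second kernel contributes at most a constant. The first kernel is continuous with compact support. Thus

$$\int K_R\,d(\bar\psi+\bar\psi')\ge-C_0,$$

with $C_0$ independent of $R$. Write $\langle\cdot\rangle_R$ for the mean on $|z|=R$. Equation (6) and Jensen's formula give

$$\int K_R\,d(\theta+\theta')+\langle\phi+\phi'\rangle_R\le C_0+\langle\phi+\phi'\rangle_1.$$

Since $K_R\uparrow\infty$ pointwise, we have $\theta=\theta'=0$. The circle means of $\phi$ and $\phi'$ are also bounded as $R\to\infty$.

Uniqueness of the maximizer now gives $B_t=(\alpha,u,\zeta)$ almost everywhere. Hence $\mu_r=\zeta\,dt$ and

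$$\nu_t=\alpha\delta_\infty+(u-\alpha)\delta_{\phi(t)}+(1-u)\delta_{-\infty}.\tag{7}$$

The same formula holds for $\nu'_t$ with $\phi'$.

*Step 5: the shifts vanish.* Suppose that $d_{hf}(k)\ge\lambda$ and that $f-h$ has no zero in $D(k,1/2)$. The triangle inequality then gives $|d_{fh}(k)|\le1$. Counting such integers and passing to the limit yields

$$\nu'_t\{\infty\}\,dt\le\nu_t\{0\}\,dt+\mu.$$

By (7), this gives $\zeta_v(t)\ge\alpha$ for almost every $t$ with $\phi(t)>0$.

At almost every $t$ with $\phi(t)=0$, Jensen's formula and (2) show that the mean of $\phi$ on $|z-t|=\tau$ is $2(\zeta_v(t)-\zeta)\tau+o(\tau)$. This mean is nonnegative, so $\zeta_v(t)\ge\zeta$.

Together these give $\mu\ge\zeta\,dt=\mu_r$. Thus $\Delta\phi\ge0$, and boundedness of the circle means forces $\Delta\phi=0$. Hence $\mu=\zeta\,dt$. Since $\alpha>\zeta$, it follows that $\phi=0$ almost everywhere on $\mathbb R$. The same argument applies to $\phi'$. By (7), the limit view is flat, contrary to Step 1. ∎

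## 6. THE AMBIGUITY

We now prove Theorem 1. Suppose that it fails for some $\varepsilon$. For every $n$, we then find data $N,p,q,y,\sigma$ and more than $(\log N)^n$ consistent $q$-sparse vectors whose mutual distances exceed $e^{nN}\sigma$.

Necessarily $N\to\infty$. Indeed, for bounded $N$ two of the vectors would have the same support, whereas any $q$ columns of $A$ are independent. We may assume that $p/N\to\rho$ and $q/N\to\Omega$, with $\rho-\Omega\ge\varepsilon$.

Put $Y=A^Hy$, extended periodically. For each of our vectors $X$, the vector

$$Y-X+A^H(AX-y)$$

lies in the kernel of $A$, and so defines a function $f$ of the form (1). Let $\|f\|$ denote the norm of its values at the integers of one period. We obtain a set $\mathcal F$, large for $\ell=N$, such that

$$|Y(k)-f(k)|\le\sigma\ \text{ at }N-q\text{ or more integers per period},\qquad\|f-g\|\ge e^{(n-1)N}\sigma.\tag{8}$$

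We first make the distances comparable. Each $N$-th root of unity has distances to the others whose product is $N$. A Lagrange polynomial on any subset of these roots is therefore bounded by $4^N/N$ on the circle. Consequently, a nonzero $F$ of the form (1) has fewer than $N-p$ integers per period with $|F(k)|<8^{-N}\|F\|$. Together with (8), this shows that for $f\ne g$ at least $\varepsilon N$ integers per period satisfy

$$\tfrac12\,8^{-N}\|f-g\|\le|Y(k)-f(k)|\le2\|f-g\|.\tag{9}$$

Apply (D) with $\delta$ equal to $e^{-10N}$ times the current diameter. Stop if the separated alternative holds, and otherwise repeat within the subset of smaller diameter. To bound the number of steps, fix $f$ in the last subset. At each stage, choose $g$ at distance at least half the diameter from $f$. The corresponding ranges in (9) are disjoint, so there are at most $1/\varepsilon$ stages.

After scaling, we thus have a large set with $e^{-10N}\le\|f-g\|\le1$ for all its pairs, and with $\sigma\le e^{-(n-1)N}$. In the window $(0,N)$,

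$$v_{fg}(z)\le2\pi|\operatorname{Im}z|,\qquad\max_{[0,1]}v_{fg}\ge-11.$$

The $v_{fg}$ are therefore precompact, and Lemma 5 applies. Each difference has fewer than $N-p$ zeros per period, so

$$\int_0^1\zeta_r(t)\,dt\le1-\rho.$$

By Lemma 3, the agreements in (8) have infinite depth in the limit, so

$$\int_0^1\nu_t\{\infty\}\,dt\ge1-\Omega.$$

On a set of positive measure, Lemma 5 now yields a type with $\alpha>\zeta$. This contradicts Proposition 8 and proves Theorem 1. ∎

Three standard examples show what cannot be improved; for the first, compare [12].

First, the gap between the densities is needed. Let $z_k=e^{2\pi ik/N}$. For a support $K$ of size $q$, put $Q(z)=\prod_{k\in K}(z-z_k)$ and $X(k)=1/(z_kQ'(z_k))$ on $K$. By partial fractions, the first $q+1$ samples are

$$N^{-1/2}\big(-1/Q(0),\,0,\dots,0,\,1\big).$$

Since $Q(0)$ takes at most $N$ values, at least $\binom Nq/N$ of these spectra share their samples.

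Second, the list can be exponential in $1/\varepsilon$. Take the first example with an even length $N_0$ and sparsity $N_0/2$, and repeat each spectrum periodically to a length $N$ divisible by $N_0$. The samples then vanish except at multiples of $N/N_0$. This gives $\binom{N_0}{N_0/2}/N_0$ spectra with the same $p=q+N/N_0$ samples.

Third, the covering radius must be exponential in $N$. Put $\tau_0=(p-1)/2$ and $X(k)=\binom{q-1}k(-e^{-2\pi i\tau_0/N})^k$ for $0\le k<q$. The binomial theorem gives

$$\|AX\|/\|X\|\le\sqrt q\,\sin^{q-1}(\pi\rho/2).$$

For fixed $0<\Omega<\rho<1$, the spectra consistent with $y=0$ therefore contain a segment of length $e^{cN}\sigma$, for some $c>0$.

We do not know whether $(\log N)^C$ can be replaced by a constant depending on $\varepsilon$. The logarithm enters through the pigeonholing of the scale $\lambda$ and of the gradients in Proposition 8. The proof gives no numerical value for $C$, and it does not cover arbitrary universal patterns.
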